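# Exact Risk of Covariance Matrix Estimation with Unknown Interconnected Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance matrix with interconnected communities can be estimated by block averaging once the communities are known. In practice they are learned from the same data, and guarantees for that step require well-separated communities. We remove the separation condition and determine, with exact constants, what unknown communities cost in Frobenius risk when the dimension is much larger than the sample size. For a fixed number $K$ of communities, the local minimax risk equals the known-partition risk plus an explicit labeling term, and one estimator attains it at every matrix. For a diverging $K$, the worst-case cost is given by reverse water-filling of the spectrum at rate $\log K$, and it is attained to any fixed accuracy in polynomial time. We also prove that clustering followed by block averaging can fail to be minimax, whichever clustering algorithm is used.

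## 1. Introduction

High-throughput biomedical studies record far more features than subjects, and the features often form communities that are correlated with one another. Yang, Chen and Chen (2023) model this pattern by a covariance matrix with uniform blocks; see also Archakov and Hansen (2020). They show that block averages of the sample covariance matrix give its uniformly minimum variance unbiased estimator. Their theory takes the partition as given. In their applications it comes from clustering the same data, and they leave the integration of the two steps as an open problem.

Most theory for an unknown partition passes through its recovery. Bunea et al. (2020) find the separation needed for exact recovery, and Eisenach et al. (2020) base inference on it. Recent work on factor models with latent groups takes the same route (arXiv:2501.10942; arXiv:2612.15700). Chen, Tokdar and Groh (2025) instead average over partitions with a Bayesian model, which they assess numerically.

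For networks, Gao, Lu and Zhou (2015) obtain minimax rates without separation. With many communities, however, low-degree lower bounds indicate that neither these rates nor optimal clustering can be reached in polynomial time (Luo and Gao, 2024; Even, Giraud and Verzelen, 2024). To our knowledge, the cost of the unknown partition in covariance estimation has not been determined.

We make three contributions. First, for a small $K$, we find the exact local minimax risk at each matrix and attain it adaptively (Theorem 1). Second, for a large $K$, we find the exact minimax risk for every spectrum and show that there is no computational gap, even in the constant (Theorems 2 and 3). Third, we show that integrating the two steps is necessary (Theorem 4).

Several ideas are borrowed. Empirical Bayes denoising was applied to principal components by Zhong, Su and Fan (2022) and to covariance entries by Xin and Zhao (2023). Our large-$K$ denoiser is a progressive mixture (Catoni, 2004) along the Gaussian observation path (Guo, Shamai and Verdú, 2005; El Alaoui and Montanari, 2021). Its risk bound is a frequentist counterpart of Stam's (1959) inequality. The lower bounds follow Pinsker's (1980) scheme, with random codes as in Han and Verdú (1993).

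Section 2 presents the estimators and theorems, Section 3 gives examples, and Section 4 is a discussion. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 *The Uniform-Block Model with an Unknown Partition*

Let $X$ be an $n\times p$ matrix with independent $N(0,\Sigma)$ rows and columns $x_1,\dots,x_p$, and let $S=X^\top X/n$. For unknown labels $z(j)\in\{1,\dots,K\}$, the positive definite matrix $\Sigma$ has entries
$$\Sigma_{jj'}=a_{z(j)}\mathbb I(j=j')+b_{z(j)z(j')}.$$
The community sizes satisfy $p_k\ge2$. Put $A=\operatorname{diag}(a_k)$, $B=(b_{kl})$, $P=\operatorname{diag}(p_k)$ and $\Delta=A+BP$. We identify a partition with the orthogonal projection onto the vectors that are constant on its classes, and write $\Pi$ for the true one. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_S$.

The estimator $\widetilde\Sigma(z)$ of Yang, Chen and Chen averages $S$ within each block, treating diagonal entries separately. We call $\widetilde\Sigma=\widetilde\Sigma(z)$, computed with the true labels, the *oracle*. For the risk $\mathcal R(\widehat\Sigma,\Sigma)=n\mathrm E\|\widehat\Sigma-\Sigma\|_F^2$, the oracle has
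$$\mathcal R_0(\Sigma)=(\operatorname{tr}\Delta)^2+\operatorname{tr}(\Delta^2)+2\sum_ka_k^2. \tag{1}$$

We use two devices. Let $Q$ project onto the eigenvectors of $S$ with eigenvalues above $\gamma\operatorname{tr}(S)/n$. The *leading-block correction* of a symmetric matrix $M$ is
$$\mathcal T_\gamma(M)=M+Q(S-M)Q.$$
In *hold-out selection* (cf. Bickel and Levina, 2008), candidates are computed from the first $n_1=n-\lceil n^{3/4}\rceil$ rows. The sample covariance matrix of these rows is always included. We choose the candidate closest in Frobenius norm to the sample covariance matrix of the remaining rows.

### 2.2 *Matrix Estimation for Unknown Communities with a Small $K$*

The small $K$ setting is as follows. It places no condition on the separation between communities.

**(C1)** $K$ is fixed, $n\to\infty$, $n/p\to0$ and $B\succeq0$. For a constant $c_0>0$ and all $k$, we have $p_k\ge c_0p$, $c_0\le a_k\le1/c_0$ and $b_{kk}\le1/c_0$.

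Choose $m_1,\dots,m_K\in\mathbb R^n$ with $m_k^\top m_l=nb_{kl}$. Draw a label $\kappa$ with probabilities $\pi_k=p_k/p$, and then draw $x\sim N(m_\kappa,a_\kappa I_n)$. The *labeling term* is
$$\mathcal R_1(\Sigma)=2np\sum_{l=1}^Kp_l\,\mathrm E\operatorname{var}(b_{\kappa l}\mid x). \tag{2}$$
It measures the uncertainty about one variable's covariances when only its label is unknown.

For a mixture $\psi=(\pi_l,m_l,a_l)_{l\le K}$ of spherical normal laws, let $\mu_\psi(x)$ be the posterior mean of the center. Let $U$ contain the $K$ leading left singular vectors of the training rows. Consider all $\psi$ whose unnormalized weights and variances lie in $n^{-1}\{1,\dots,n^2\}$ and whose centers have the form $Uc$ with $c\in n^{-1}\{-n^2,\dots,n^2\}^K$. Each gives a candidate
$$\mathcal T_{\sqrt n}\big(\widehat\Theta_\psi^\top\widehat\Theta_\psi/n_1\big),\qquad\widehat\Theta_\psi=\big(\mu_\psi(x_1),\dots,\mu_\psi(x_p)\big).$$
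Let $\widehat\Sigma_{\rm small}$ be the result of hold-out selection. There are $n^{O(K^2)}$ candidates, so the running time is polynomial.

Put $\delta_n=1/\log n$. The neighborhood $\mathcal N(\Sigma)$ consists of the matrices with the same $A$, arbitrary labels satisfying $|p_k'/p_k-1|\le\delta_n$, and $(1-\delta_n)B\preceq B'\preceq(1+\delta_n)B$.

**Theorem 1 (Exact local minimax risk).** *Along every sequence satisfying (C1),*
$$\inf_{\widehat\Sigma}\sup_{\Sigma'\in\mathcal N(\Sigma)}\mathcal R(\widehat\Sigma,\Sigma')=\mathcal R_0(\Sigma)+\mathcal R_1(\Sigma)+o(p^2).$$
*The estimator $\widehat\Sigma_{\rm small}$, which uses only $X$ and $K$, attains this value.*

### 2.3 *Matrix Estimation for Unknown Communities with a Large $K$*

The large $K$ setting allows $K>n$.

**(C2)** $K\to\infty$, $\log(K)/n\to0$ and $(n+K)\log^2(p)/p\to0$.

Let $a>0$ and $\lambda_1\ge\dots\ge\lambda_K\ge0$ depend arbitrarily on $n$. Let $\mathcal U$ contain all pairs $(\Sigma,z)$ with at most $K$ communities such that $\max_ka_k\le a$ and the $i$th largest eigenvalue of $\Delta$ is at most $a+\lambda_i$ for every $i$. We assume no separation, sparsity or balance, and $B$ may be indefinite.

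Put $T=\sum_i\lambda_i$ and $V=T+ap$. Then $\operatorname{tr}\Sigma\le V$, and the worst-case risk of $S$ is of order $V^2$. Define
$$\Psi_\lambda(R)=\max\Big\{\sum_i\lambda_i(1-e^{-2R_i}):R_i\ge0,\ \sum_iR_i\le R\Big\}=\sum_i(\lambda_i-\tau)_+, \tag{3}$$
where the *water level* $\tau$ solves $\frac12\sum_i\log_+(\lambda_i/\tau)=R$. Thus $T-\Psi_\lambda$ is the distortion-rate function of $N(0,\operatorname{diag}\lambda)$ (Cover and Thomas, 2006).

**Theorem 2 (Exact cost of unknown communities).** *Assume (C2).*

*(1) The smallest worst-case distance to the oracle is*
$$\inf_{\widehat\Sigma}\sup_{\mathcal U}\,n\mathrm E\|\widehat\Sigma-\widetilde\Sigma\|_F^2=2ap\,\Psi_\lambda(\log K)+o(V^2).$$

*(2) If also $K=o(n)$, then*
$$\inf_{\widehat\Sigma}\sup_{\mathcal U}\mathcal R(\widehat\Sigma,\Sigma)=T^2+\sum_i\lambda_i^2+2ap\,\Psi_\lambda(\log K)+o(V^2).$$

*(3) In spectral norm, $\inf_{\widehat\Sigma}\sup_{\mathcal U}n\mathrm E\|\widehat\Sigma-\widetilde\Sigma\|_S^2=ap\lambda_1+o(V^2)$, and $S$ attains this value.*

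The first two terms in part (2) are the worst-case oracle risk.

**Corollary.** *Suppose (C2) holds and $T\asymp ap$. The cost in part (1) is negligible relative to the worst-case oracle risk if and only if $\sum_{i\le\lceil\log K\rceil}\lambda_i=o(T)$.*

Indeed, $\Psi_\lambda(\log K)$ lies between $1-e^{-1}$ and $2$ times this sum. For the lower bound, split the rate equally among the leading $\lceil\log K\rceil$ eigenvalues. For the upper bound, use $1-e^{-2R_i}\le\min(1,2R_i)$.

The estimator needs a clustering routine and a denoiser. Fix $\varepsilon\in(0,1/2)$. The routine is the greedy method of Hsu and Telgarsky (2016, Theorem 3.3), started from a constant-factor $K$-means solution (Jain and Vazirani, 2001). Given a matrix $M$ with $p$ columns and at most $p$ rows, it returns in time $p^{O(\varepsilon^{-2})}$ a partition $\widehat\Pi$ with at most $K'=\lceil C_0K\log(1/\varepsilon)\rceil$ classes, where $C_0\ge2$ is absolute. Its cost is within a factor $1+\varepsilon^2$ of that of every $K$-class partition. In particular,
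$$\|M(I-\widehat\Pi)\|_F^2\le(1+\varepsilon^2)\|M(I-\Pi)\|_F^2. \tag{4}$$

For the denoiser, take a set $\mathcal C\subset\mathbb R^r$ of at most $e^R$ points, where $R>0$, and positive weights $\ell_i$ with water level $\tau$ at rate $R$. Write $\|v\|_\ell^2=\sum_i\ell_iv_i^2$ and $|\ell|=\sum_i\ell_i$. Let $m_t(v)$ be the mean of $\mathcal C$ under weights proportional to $\exp(v^\top c-t\|c\|^2/2)$. With $\xi\sim N(0,I_r)$, define
$$\phi_i(y)=\int_0^1\frac{y_i-\mathrm E_\xi\, m_{t,i}\big(ty+\sqrt{t(1-t)}\,\xi\big)}{1+t(\ell_i/\tau-1)_+}\,dt. \tag{5}$$
This function estimates the noise in $y$.

**Lemma 1.** *If $y=\mu+w$, with $\mu\in\mathbb R^r$ arbitrary and $w\sim N(0,sI_r)$ for some $0<s\le1$, then*
$$\mathrm E\|\phi(y)-w\|_\ell^2\le\Psi_\ell(R)+\tau\,\mathrm E\{\operatorname{dist}^2(y,\mathcal C)-\|w\|^2\}.$$

The centers enter the bound only through their $K$-means cost. They need not be close to the true centers, which is why the difficulty of clustering does not obstruct estimation.

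Rescale the data so that $a=1$, and put $R=\log K'$ and $\widehat V=\operatorname{tr}S+p$. The procedure has four steps.

1. Let $\hat\lambda_i$ be the eigenvalues of $S$, and let $r\le R/\varepsilon$ be the number exceeding $\varepsilon\widehat V/R$. Let $U$ contain the corresponding left singular vectors of $X$. Put $Y=U^\top X$ and $H=X^\top X-Y^\top Y$.
2. Cluster the columns of $H$ to obtain $\widehat\Pi$.
3. Round the entries of $U$ to multiples of $p^{-2}$, and let $\check U$ be the orthonormal polar factor of the result. Cluster the columns $y_j$ of $\check U^\top X$. Let $\mathcal C$ be the class means rounded to $p^{-1}\mathbb Z^r$, and put $\ell_i=\lceil\hat\lambda_i\rceil$. Let the $j$th column $\widehat\omega_j$ of $\widehat\omega$ be $\phi(y_j)$, shrunk radially if necessary so that $\|\widehat\omega_j\|_\ell^2\le|\ell|/\varepsilon$.
4. Return the following matrix, restored to the original scale:
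$$\widehat\Sigma_\varepsilon=\mathcal T_{1/\varepsilon}\big\{(Y^\top Y-Y^\top\widehat\omega-\widehat\omega^\top Y+\widehat\Pi H\widehat\Pi)/n\big\}.$$

The *adaptive version* applies hold-out selection over $K=2^i$ with $1\le i\le\min(n,\log_2p)$, and over the integer powers $a$ of $1+\varepsilon$ in $[\operatorname{tr}S/(np),\,n\operatorname{tr}S/p]$.

**Theorem 3 (Polynomial-time attainment and adaptation).** *Under (C2), $\widehat\Sigma_\varepsilon$ attains the value in Theorem 2(1) up to $C\varepsilon^{1/2}V^2$, where $C$ is absolute. If $K=o(n)$, both $\widehat\Sigma_\varepsilon$ and its adaptive version attain the value in Theorem 2(2) with this accuracy. The adaptive version uses none of $K$, $a$ and $\lambda$. With (5) evaluated by Monte Carlo, both take $p^{O(\varepsilon^{-2})}$ arithmetic operations.*

Projecting any of our estimators onto the positive semidefinite cone does not increase its Frobenius loss.

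### 2.4 *Clustering Followed by Block Averaging*

A *two-stage estimator* is $\widetilde\Sigma(\hat z)$, where $\hat z$ is any data-dependent partition with any number of classes.

**Theorem 4 (Inefficiency of two-stage estimators).** *Assume (C2), $K=o(n)$, and $\lambda_i=0$ for $i>2\log_2K$. Then*
$$\inf_{\hat z}\sup_{\mathcal U}\mathcal R\{\widetilde\Sigma(\hat z),\Sigma\}\ge T^2+\sum_i\lambda_i^2+2apT-o(V^2).$$

The bound is the formula of Theorem 2(2) at infinite rate. For these spectra, two-stage estimators gain nothing in the worst case from the limit on the number of communities.

## 3. Examples

For a small $K$, take two equal communities with $a_1=a_2=1$ and $B=vv^\top$, where $v=(1+h/\sqrt n,\,1-h/\sqrt n)^\top$. Then $\mathcal R_0\sim2p^2$ and $\mathcal R_1\sim2p^2h^2\{1-\mathrm E\tanh(h^2+h\xi)\}$ with $\xi\sim N(0,1)$. At $h=1$, the unknown partition raises the best attainable risk by about 45%.

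For a large $K=o(n)$, take $a=1$ and $T=p$. The table gives limiting worst-case risks in units of $p^2$.

| Spectrum $\lambda$ | Oracle | Minimax, unknown partition | $S$ |
|---|---|---|---|
| $K$ equal eigenvalues | 1 | 1 | 4 |
| $\lambda_1=T/2$, the others equal | 1.25 | 2.25 | 4.25 |
| $\lfloor2\log_2K\rfloor$ equal eigenvalues, the others zero | 1 | 2 | 4 |

The first spectrum is that of equal, independent communities. The second arises when a common factor connects them, so here the interconnection creates the cost. In the third case every two-stage estimator has worst-case risk at least 3, which doubles the necessary excess over the oracle.

## 4. Discussion

Efficient covariance estimation does not require recovering the communities, but in general it does require averaging over uncertain memberships.

Our results concern Gaussian data with $p\gg n$ and do not cover precision matrices. When $K$ is not $o(n)$, we determine the distance to the oracle but not the minimax risk itself. The running times are polynomial with large exponents, and we have not evaluated the procedures numerically. Practical estimators with the same guarantees remain to be found.

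---

# Supplementary Material

## A. PRELIMINARIES

Under (C2) we take $a=1$. Under (C1) we put $V=p$ and let constants depend on $c_0$ and $K$. All arguments hold along arbitrary sequences of parameters, so the remainders are uniform.

Put $\Theta=X\Pi$, $W=X(I-\Pi)$ and $\Gamma=\operatorname{diag}(a_{z(j)})(I-\Pi)$. Then $\Sigma=\Pi\Sigma\Pi+\Gamma$, and the nonzero eigenvalues of $\Pi\Sigma\Pi$ are those of $\Delta$. The matrices $\Theta$ and $W$ are independent, and $W$ has $N(0,\Gamma)$ rows. Moreover,
$$\widetilde\Sigma=\Theta^\top\Theta/n+\widetilde\Gamma,$$
where $\widetilde\Gamma$ replaces $a_k$ in $\Gamma$ by a variable distributed as $a_k\chi^2_{n(p_k-1)}/\{n(p_k-1)\}$. This gives (1) and $n\mathrm E\|\widetilde\Gamma\|_F^2=O(np)=o(V^2)$.

We use Gaussian concentration and standard random matrix bounds (see Vershynin, 2018). In particular:

- A matrix with $n$ independent $N(0,M)$ rows has expected spectral norm at most $(n\|M\|_S)^{1/2}+(\operatorname{tr}M)^{1/2}$.
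- For $d\le n$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt n\pm(\sqrt d+u)$ with probability at least $1-2e^{-u^2/2}$.
- $\|WW^\top-\operatorname{tr}(\Gamma)I\|_S=O_P(\sqrt{np})$.
- $\|W\|_S^2/p$, $\operatorname{tr}S/V$ and $n\|S-\Sigma\|_F^2/V^2$ have bounded moments of every order.

We also use the following elementary rule.

**(UI)** If $A_n\ge0$, $A_n\ge B_n-o_P(1)$ and $B_n$ is uniformly integrable, then $\mathrm EA_n\ge\mathrm EB_n-o(1)$.

**Lemma A.1 (Leading-block correction).** *Let $\gamma\ge1$. Suppose $n\widehat\Sigma_0=\Theta^\top\Theta+QX^\top D+D^\top XQ+N$, and put $\widehat\Sigma=\mathcal T_\gamma(\widehat\Sigma_0)$. Then*
$$\|\widehat\Sigma-\widetilde\Sigma\|_F\le\big(\sqrt2\|X^\top D\|_F+\|N\|_F\big)/n+\eta,$$
*where $n\mathrm E\eta^2\le CV^2/\gamma+o(V^2)$. If $K\gamma=o(n)$, then for an $\eta'$ obeying the same bound,*
$$\|\widehat\Sigma-\Sigma\|_F\le\big(\|\widetilde\Sigma-\Sigma\|_F^2+2\|X^\top D\|_F^2/n^2\big)^{1/2}+\|N\|_F/n+\eta'.$$

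*Proof.* With $M=QX^\top D(I-Q)/n$,
$$\widehat\Sigma-\widetilde\Sigma=M+M^\top+(N-QNQ)/n+Q(X^\top W+W^\top\Theta)Q/n-\widetilde\Gamma.$$
Since $\gamma\operatorname{tr}(S)Q\preceq X^\top X$, we have $\|Q(I-\Pi)\|_S^2\le\|W\|_S^2/(\gamma\operatorname{tr}S)$. Also $W=W(I-\Pi)$ and $\|\Theta\|_F^2\le\|X\|_F^2=n\operatorname{tr}S$. So the fourth term has Frobenius norm at most $2\|W\|_S^2/\sqrt{n\gamma}$.

The matrices $M$, $M^\top$ and $Q(\widetilde\Sigma-\Sigma)Q$ are mutually orthogonal. This proves the first claim and reduces the second to
$$n\mathrm E\|(\widetilde\Sigma-\Sigma)(I-Q)\|_F^2=o(V^2).$$
Write $\Pi\Sigma\Pi=LL^\top$ and $\Theta=ZL^\top$, with $Z$ standard Gaussian and at most $K$ columns. Apart from the negligible $\widetilde\Gamma-\Gamma$, we must bound $L(Z^\top Z/n-I)L^\top(I-Q)$. Outside an event of probability $O(e^{-cn})$,
$$\|L^\top(I-Q)\|_S\le2n^{-1/2}\|\Theta(I-Q)\|_S\le2n^{-1/2}\{(\gamma\operatorname{tr}S)^{1/2}+\|W\|_S\}.$$
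Use $\|L\|_F^2=O(V)$, $\mathrm E\|Z^\top Z/n-I\|_S^4=O(K^2/n^2)$ and Cauchy–Schwarz. The required quantity is $O(V^2K\gamma/n)+o(V^2)$. ∎

**Lemma A.2 (Hold-out selection).** *Suppose there are $n^{O(1)}$ candidates, all corrected with the same $\gamma\le\sqrt n$. The Frobenius error of the selected one exceeds the smallest error by at most $\zeta$, where $n\mathrm E\zeta^2=o(V^2)$.*

*Proof.* Let $S$ and $S'$ be the training and held-out covariance matrices. Put $\zeta=2\max_M|\langle M,S'-\Sigma\rangle|$, where $M$ ranges over differences of candidates, normalized to $\|M\|_F=1$. The selected error $e$ and the smallest error $e_*$ satisfy $e^2-e_*^2\le\zeta(e+e_*)$, so $e\le e_*+\zeta$.

Given the training rows, $\langle M,S'-\Sigma\rangle$ is a centered Gaussian quadratic form with variance $2\|\Sigma^{1/2}M\Sigma^{1/2}\|_F^2/(n-n_1)$. Because $QMQ=0$,
$$\|\Sigma^{1/2}M\Sigma^{1/2}\|_F^2\le4\|\Sigma\|_S\|(I-Q)\Sigma(I-Q)\|_S\le CV\{\gamma\operatorname{tr}S/n_1+\|S-\Sigma\|_F\}.$$
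The right side has mean $O(V^2n^{-1/2})$. Subexponential tails and a union bound give $n\mathrm E\zeta^2=O(V^2n^{-1/4}\log^2n)$. ∎

**A family of priors.** Let $1\le d=o(n)$ and $\nu=\lceil\sqrt{nd}\rceil$. Let $\Xi$ be a $d\times d$ inverse-Wishart matrix with $\nu$ degrees of freedom and mean $I$. With probability $1-o(n^{-2})$,
$$\|\Xi-I\|_S\le C\{(d/n)^{1/4}+n^{-1/8}\}.$$
Independently of $\Xi$, draw independent, finitely supported pairs $(g_j,\alpha_j)\in\mathbb R^d\times(0,C]$, and let $G$ have rows $g_j^\top$. Let $F$ have $n$ independent $N(0,\Xi)$ rows, and put $x_j=Fg_j+\sqrt{\alpha_j}\,\xi_j$ with standard Gaussian $\xi_j$. Then $\Sigma=\operatorname{diag}(\alpha_j)+G\Xi G^\top$. Write $\bar G=\mathrm E(G\mid X,F)$ and $\widehat\Xi=F^\top F/n$.

**Lemma A.3 (Bayes risk).** *Suppose the supports of the $g_j$ have uniformly bounded diameters, and $\|g_j\|^2\le v_j$ for numbers with $\sum_jv_j=O(V)$ and $\max_jv_j=o(V)$. Suppose also that $n\|G-\bar G\|_S^2=O_P(p)$. Then every estimator has $n\mathrm E\|\widehat\Sigma-\Sigma\|_F^2\ge\mathrm EI_1+\mathrm EI_2$, for nonnegative variables satisfying*
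$$I_1\ge\|G\|_F^4+\|G^\top G\|_F^2-o_P(V^2),\qquad I_2\ge2n\|(G-\bar G)G^\top\|_F^2-o_P(V^2).$$
*For the target $G\widehat\Xi G^\top$, the same holds without $I_1$.*

*Proof.* Reveal $F$. Given $(X,F)$, the variables $\Xi,g_1,\dots,g_p$ are independent. The posterior law of $\Xi$ is inverse-Wishart with $n+\nu$ degrees of freedom and mean
$$\bar\Xi=\frac{(\nu-d-1)I+F^\top F}{n+\nu-d-1},\qquad\|\bar\Xi-I\|_S=o_P(1).$$
In every orthonormal basis, its entries have variances $\{1+o(1)\}(\bar\Xi_{ii'}^2+\bar\Xi_{ii}\bar\Xi_{i'i'})/n$, uniformly in $i,i'$.

For $j\ne j'$, the posterior variance of $g_j^\top\Xi g_{j'}$ is at least the sum of the variances of its three main effects. So we may take
$$I_1=n\sum_{j\ne j'}\operatorname{var}(\bar g_j^\top\Xi\bar g_{j'}\mid X,F),\qquad I_2=2n\sum_{j\ne j'}\{(g_j-\bar g_j)^\top\bar\Xi\bar g_{j'}\}^2.$$
Adding the terms $j=j'$ changes these by $O_P(\sum_j v_j^2)$ and $O_P(nV)$, both $o_P(V^2)$. Also $\|G-\bar G\|_F^2=O_P(dp/n)=o_P(V)$.

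The bound on $I_1$ follows by working in an eigenbasis of $\bar G^\top\bar G$. The bound on $I_2$ follows from $\|\bar G\bar\Xi-G\|_F^2=o_P(V)$ and $n\|G-\bar G\|_S^2=O_P(p)$. For the second target, replace $\Xi$ and $\bar\Xi$ by the revealed matrix $\widehat\Xi$. ∎

These Bayes bounds are minimax bounds, up to $o(V^2)$, whenever the prior gives the parameter set probability $1-o(n^{-2})$. On that set, the targets $\Sigma$ and $\widetilde\Sigma$ have norm at most $C(V+\operatorname{tr}S)$. An estimate with more than twice this norm can be replaced by zero without increasing the loss. The error then has fourth moment $O(V^4)$, and Cauchy–Schwarz disposes of the complement.

## B. PROOFS

### B.1 Proof of Theorem 1

Let $\psi=(\pi_l,m_l,a_l)$ be the mixture in (2). For $\xi\sim N(0,I_n)$, put
$$e_k(\xi)=\mu_\psi(m_k+\sqrt{a_k}\,\xi)-m_k,\qquad M_0=n^{-1}\sum_lp_lm_lm_l^\top.$$
Then $\mathcal R_1=2\sum_kp_k\mathrm E(e_k^\top M_0e_k)$. Let $\beta_l$ be the columns of $B^{1/2}$. We may take $m_l=\sqrt n\,O\beta_l$ for any $O$ with orthonormal columns.

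**Lemma B.1 (Stability).** *Fix $k$, and put $d_l=m_l-m_k$ and $s_l^2=1+\|d_l\|^2+n(a_l-a_k)^2$. Suppose the $m_l$ lie in the first $n'$ coordinates, where $n'/n\to1$. Let $\xi'$ be those coordinates of $\xi$, and put $w=\sqrt{\alpha}\,\xi'$ with $\alpha=a_k+o(n^{-1/2})$.*

*Let $\psi'$ be a random mixture and $\theta$ a random vector in $\mathbb R^{n'}$, and put $u_l=m_l'-\theta-d_l$. Suppose that, uniformly on an event $\mathcal E$,*
$$\pi_l'=\pi_l+o(1),\quad a_l'=a_l+o(n^{-1/2}),\quad\|u_l\|=o(s_l),\quad|w^\top u_l|\le\rho s_l,$$
*where $\mathrm E(\rho^2\mathbb I_{\mathcal E})\to0$. Then*
$$\mathrm E\big[\|\mu_{\psi'}(\theta+w)-\theta-e_k(\xi)\|^2\,\mathbb I_{\mathcal E}\big]\to0.$$
*Moreover, $\mathrm E\|e_k\|^4=O(1)$.*

*Proof.* With $v_l=a_k/a_l$, the posterior weights under $\psi$ are $q_l\propto e^{L_l}$, where
$$L_l=\log\pi_l-\frac n2(v_l-1-\log v_l)-\frac{v_l-1}2(\|\xi\|^2-n)+\frac{\sqrt{a_k}\,\xi^\top d_l}{a_l}-\frac{\|d_l\|^2}{2a_l}.$$
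The weights $q_l'\propto e^{L_l'}$ under $\psi'$ have the same form, with $n',\xi',\alpha,\pi_l',a_l'$ and $d_l+u_l$. Put
$$\chi=1+\rho+n^{-1/2}\big(|\|\xi\|^2-n|+|\|\xi'\|^2-n'|\big)+\sum_l|\xi^\top d_l|/s_l.$$
On $\mathcal E$,
$$L_l,L_l'\le C\chi s_l-cs_l^2,\qquad L_k,L_k'\ge-C\chi,\qquad L_l'-L_l=o_P(s_l^2).$$
Hence $q_l,q_l'\le\min\{1,\exp(2C\chi s_l-cs_l^2)\}$, and so $\sum_l(q_l+q_l')s_l\le C'\chi$.

Pass to a subsequence on which each $s_l$ is bounded or diverges. If $s_l$ diverges, then $(q_l+q_l')s_l=o_P(1)$. For the other indices, $q_l'-q_l=o_P(1)$. Thus
$$\sum_lq_l'(d_l+u_l)-\sum_lq_ld_l=o_P(1).$$
This difference is $O(\chi)$, and $\chi^2\mathbb I_{\mathcal E}$ is uniformly integrable, which proves convergence. The bound $\|e_k\|\le C'\chi$ with $\rho=0$ gives the fourth moment. ∎

*Upper bound.* All matrices here are formed from the training rows. The community means are
$$(\theta_1,\dots,\theta_K)=Z(B+AP^{-1})^{1/2},$$
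with $Z$ standard Gaussian and independent of $W$. Its polar decomposition gives $Z=\sqrt n\,O\{I+o_P(1)\}$. Condition on $Z$ and use this $O$ to define the $m_l$. Since $\|(B+AP^{-1})^{1/2}-B^{1/2}\|_S=O(p^{-1/2})$,
$$\theta_l-\theta_k=d_l+o_P(s_l),\qquad\|XX^\top/n_1-M_0\|_S=o_P(p).$$

We have $XX^\top=\Theta\Theta^\top+WW^\top$, and $\Theta$ has rank at most $K$. Weyl's inequality gives
$$\|(I-UU^\top)\Theta\|_S^2\le2\|WW^\top-\operatorname{tr}(\Gamma)I\|_S=o_P(p).$$
So each $\theta_l$ is within $o_P(1)$ of the range of $U$. Let $\psi'$ be the grid mixture nearest to $(\pi_l,UU^\top\theta_l,a_l)$.

Apply Lemma B.1 with $\theta=\theta_k$ and with $w$ a uniformly chosen column $w_j$ of $W$ in community $k$. Its variance is $\alpha=a_k(1-1/p_k)$, and we extend $w_j/\sqrt\alpha$ by independent coordinates to $\xi_j\sim N(0,I_n)$. The condition on $\rho$ holds on an event of probability tending to one, because $\sum_j(w_j^\top u_l)^2\le\|W\|_S^2\|u_l\|^2$.

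Consequently $D=\widehat\Theta_{\psi'}-\Theta$ satisfies $\sum_j\|D_j-e_{z(j)}(\xi_j)\|^2=o_P(p)$, and $\|D\|_F^2=O_P(p)$. Lemma A.1 applies with
$$N=\{X(I-Q)-W\}^\top D+D^\top\{X(I-Q)-W\}+D^\top D,\qquad\|N\|_F=O_P(n^{1/4}p).$$
Therefore $n_1$ times the squared error of this candidate is at most
$$n_1\|\widetilde\Sigma-\Sigma\|_F^2+2\sum_je_{z(j)}(\xi_j)^\top M_0\,e_{z(j)}(\xi_j)+o_P(p^2).$$
The first two terms have total mean $\mathcal R_0+\mathcal R_1$. The smallest candidate error is at most that of $S$, so (UI) applies. Lemma A.2 now gives risk at most $\mathcal R_0+\mathcal R_1+o(p^2)$.

Every $B'$ in the neighborhood has the form $B^{1/2}\Xi B^{1/2}$ with $\|\Xi-I\|_S\le\delta_n$. Lemma B.1, with $m_l'=\sqrt n\,O\Xi^{1/2}\beta_l$ and $\theta=m_k'$, shows that $\mathcal R_1$ varies by $o(p^2)$ over $\mathcal N(\Sigma)$. The same is immediate for $\mathcal R_0$.

*Lower bound.* Use the prior of Section A with $d=K$, independent labels $z'(j)\sim\pi$, and $(g_j,\alpha_j)=(\beta_{z'(j)},a_{z'(j)})$. It gives $\mathcal N(\Sigma)$ probability $1-o(n^{-2})$.

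Write $F=\sqrt n\,O\{I+o_P(1)\}$. Given $F$, apply Lemma B.1 with $m_l'=F\beta_l$ and $\theta=m_k'$. It yields
$$\sum_j\|\sqrt n\,O(\bar g_j-g_j)-e_{z'(j)}(\xi_j)\|^2=o_P(p).$$
Also $OG^\top GO^\top=M_0+o_P(p)$. Thus Lemma A.3 applies, and (UI) gives $\mathrm EI_1\ge\mathcal R_0-o(p^2)$ and $\mathrm EI_2\ge\mathcal R_1-o(p^2)$. ∎

### B.2 Proof of Lemma 1

Define
$$f(t,u)=\log\Big[|\mathcal C|^{-1}\sum_{c\in\mathcal C}\exp\{u^\top(c-\mu)-t\|c-\mu\|^2/2\}\Big].$$
Put $u_t=tw+\sqrt{t(1-t)}\,\xi$ and $e_t=\nabla f(t,u_t)=m_t(t\mu+u_t)-\mu$. The function $f$ is convex in $u$, and
$$\partial_tf=-(\|\nabla f\|^2+\operatorname{tr}\nabla^2f)/2.$$
Each coordinate of $u_t$ has variance $t-t^2(1-s)$, whose derivative is at most one. Gaussian integration by parts therefore gives $\frac d{dt}\mathrm Ef(t,u_t)\le-\mathrm E\|e_t\|^2/2$.

Now $f(0,0)=0$ and $f(1,w)\ge-R+\{\|w\|^2-\operatorname{dist}^2(y,\mathcal C)\}/2$. Hence
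$$\int_0^1\mathrm E\|e_t\|^2dt\le2R+\mathrm E\{\operatorname{dist}^2(y,\mathcal C)-\|w\|^2\}. \tag{6}$$

Fix a coordinate $i$. Put $g=(\ell_i/\tau-1)_+$, $h_t=1/(1+gt)$ and $w_t'=w_i-\sqrt{t/(1-t)}\,\xi_i$. We have $\int_0^1h_t^2dt=1/(1+g)$ and $h_t+g(1-t)h_t^2=(1+g)h_t^2$. These identities give
$$w_i-\phi_i(y)=\int_0^1h_t\,\mathrm E\{e_{t,i}+g(1-t)h_tw_t'\mid w\}\,dt.$$
Here $\operatorname{var}(w_t')\le1/(1-t)$. By Stein's identity and convexity,
$$\mathrm E(e_{t,i}w_t')=t(s-1)\,\mathrm E\,\partial_i^2f(t,u_t)\le0.$$
Cauchy–Schwarz and $\ell_i\le\tau(1+g)$ now yield
$$\ell_i\mathrm E\{w_i-\phi_i(y)\}^2\le\tau\int_0^1\{\mathrm Ee_{t,i}^2+g^2(1-t)h_t^2\}dt=\tau\int_0^1\mathrm Ee_{t,i}^2\,dt+\tau\{g-\log(1+g)\}.$$
The last terms sum over $i$ to $\Psi_\ell(R)-2\tau R$. Combining this with (6) proves the lemma. ∎

### B.3 Proof of Theorem 3 and the upper bounds in Theorem 2

**Step 1: the trailing directions.** Put $X_2=(I-UU^\top)X$. Then $H=X_2^\top X_2$, $\|X_2\|_S^2\le\varepsilon n\widehat V/R$ and $H(I-\Pi)=X_2^\top W$.

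Let $\bar\Pi$ project onto the sum of the ranges of $\Pi$ and $\widehat\Pi$; its rank is at most $2K'$. For $M=H(\widehat\Pi-\Pi)$, inequality (4) gives
$$\|M\|_F^2\le2\langle X_2^\top W\bar\Pi,M\rangle+\varepsilon^2\|X_2^\top W\|_F^2,$$
and hence
$$\|M\|_F^2\le4\|X_2^\top W\bar\Pi\|_F^2+2\varepsilon^2\|X\|_F^2\|W\|_S^2.$$

For a fixed partition, let $\zeta$ be the Frobenius distance from $W\bar\Pi$ to the spectral-norm ball of radius $b=2(\sqrt n+\sqrt{2K'})$. It is a 1-Lipschitz function of a standard Gaussian matrix, and it vanishes with probability at least $1/2$. So $\Pr(\zeta>u)\le e^{-u^2/2}$. Its maximum $\zeta_*$ over the at most $e^{pR}$ partitions has $\mathrm E\zeta_*^4\le C(pR)^2$.

Splitting $W\bar\Pi$ accordingly gives $\|X_2^\top W\bar\Pi\|_F\le b\|X\|_F+\zeta_*\|X_2\|_S$. Since $\widehat\Pi H\widehat\Pi-\Pi H\Pi=\widehat\Pi M+M^\top\Pi$, we conclude that
$$\mathrm E\|\widehat\Pi H\widehat\Pi-\Pi H\Pi\|_F^2\le C\varepsilon nV^2+o(nV^2). \tag{7}$$

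**Step 2: the leading directions.** Put $\check\omega=\check U^\top W$. We claim that
$$\mathrm E\sum_j\|\widehat\omega_j-\check\omega_j\|_\ell^2\le p\,\mathrm E\Psi_{\hat\lambda}(R)+C\varepsilon V^2+o(V^2). \tag{8}$$
We may assume $r\ge1$. As $|\ell|\le\widehat V$, the sum is at most $2\widehat V(p/\varepsilon+\|W\|_S^2)$. The event $\operatorname{tr}S>p^2$, on which $\widehat V/p^2>1$, therefore contributes $O(V^2/p)$.

On its complement, $J=(\check U,\ell,\mathcal C)$ belongs to a deterministic set $\mathcal J$ with
$$\log|\mathcal J|=O\{(n+K)\log^2p\}=o(p).$$
Condition on $\Theta$, and regard $J\in\mathcal J$ as fixed. Then $\check\omega_j\sim N(0,\Gamma_{jj}I_r)$. Put
$$Z_j=\frac{\|\widehat\omega_j-\check\omega_j\|_\ell^2}{|\ell|},\qquad f^2=\sum_j\operatorname{dist}^2(y_j,\mathcal C),\qquad g=\|\check\omega\|_F.$$
Let $\bar f$ and $\bar g$ be the root mean squares of $f$ and $g$.

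Shrinking can increase the error only when $\|\check\omega_j\|_\ell^2>|\ell|/\varepsilon$. Its expected cost is thus at most $4\varepsilon\mathrm E\|\check\omega_j\|_\ell^4/|\ell|\le12\varepsilon|\ell|$. Lemma 1 gives
$$|\ell|\sum_j\mathrm EZ_j\le p\Psi_\ell(R)+\tau(\bar f^2-\bar g^2)+12\varepsilon p|\ell|. \tag{9}$$

To make this uniform in $J$, we use Chen, Dafnis and Paouris (2015, Theorem 1(i)). It states that if centered, jointly Gaussian vectors $v_j$ have joint covariance at most twice its block-diagonal part, then
$$\mathrm E\prod_jh_j(v_j)\le\prod_j\{\mathrm Eh_j(v_j)^2\}^{1/2}$$
for all nonnegative measurable $h_j$. It applies to the $\check\omega_j$, because $p_k\ge2$ implies $\Gamma\preceq2\operatorname{diag}(\Gamma)$.

Since $Z_j\le2/\varepsilon+2\|\check\omega_j\|_\ell^2/|\ell|$, Jensen's inequality gives $\mathrm Ee^{Z_j/8}\le\sqrt2\,e^{1/(4\varepsilon)}$. Therefore
$$\mathrm E\exp\Big\{u\sum_j(Z_j-\mathrm EZ_j)\Big\}\le e^{C_\varepsilon pu^2}\qquad(0\le u\le1/32).$$
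Taking $u=(\log|\mathcal J|/p)^{1/2}$ shows that the positive part of $\max_J\sum_j(Z_j-\mathrm EZ_j)$ has $L^2$ norm $o(p)$. Likewise, $f$ and $g$ are 1-Lipschitz in the underlying Gaussian matrix. So $\eta=\max_J(|f-\bar f|+|g-\bar g|)$ has $\mathrm E\eta^4=o(p^2)$. Both bounds are uniform in $\Theta$.

At the realized $J$, (4) and the rounding give $f\le(1+\varepsilon^2)g+1$. Since $\bar g^2\le pR/\varepsilon$,
$$\bar f^2-\bar g^2\le C\varepsilon pR+C\varepsilon^{-2}(1+\eta^2).$$
Finally, $2\tau R=\sum_i\tau\log_+(\ell_i/\tau)\le|\ell|\le\widehat V$ and $\Psi_\ell(R)\le\Psi_{\hat\lambda}(R)+2R$. Substitution into (9) proves (8).

**Step 3: the sample spectrum.** Put $q=\lceil\sqrt{nR}\rceil$, and split $X$ along the $q$ leading eigenvectors of $\Sigma$. The $i$th eigenvalue of $\Sigma$ is at most $1+\lambda_i$, with $\lambda_i=0$ for $i>K$. Weyl's inequality gives
$$(n\hat\lambda_i)^{1/2}\le\|Z\|_S(1+\lambda_i)^{1/2}+\|X_{>q}\|_S,$$
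where $Z$ is $n\times q$ standard Gaussian and $\mathrm E\|X_{>q}\|_S^2\le C(nV/q+V)$. The weights in (3) sum to at most $2R$, so Minkowski's inequality yields
$$\{n\Psi_{\hat\lambda}(R)\}^{1/2}\le\|Z\|_S\{\Psi_\lambda(R)+2R\}^{1/2}+(2R)^{1/2}\|X_{>q}\|_S.$$
We have $R=o(q)$, $q=o(n)$ and $R/\log K\to1$. As $\Psi_\lambda$ is concave and vanishes at zero,
$$\mathrm E\Psi_{\hat\lambda}(R)\le\Psi_\lambda(\log K)+o(V^2). \tag{10}$$

**Step 4: assembly.** With $\omega=U^\top W$,
$$\Theta^\top\Theta=(Y-\omega)^\top(Y-\omega)+\Pi H\Pi.$$
For large $n$ we have $Y=YQ$. Thus Lemma A.1 applies with $\gamma=1/\varepsilon$, $D=U(\check\omega-\widehat\omega)$ and
$$N=Y^\top(\omega-\check\omega)+(\omega-\check\omega)^\top Y-\omega^\top\omega+\widehat\Pi H\widehat\Pi-\Pi H\Pi.$$
Use $\|U-\check U\|_S\le2/p$, $\|\omega^\top\omega\|_F^2\le r\|W\|_S^4$ and (7) to get $\mathrm E\|N\|_F^2\le C\varepsilon nV^2+o(nV^2)$. By (8) and (10),
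$$\mathrm E\|X^\top D\|_F^2/n\le p\Psi_\lambda(\log K)+C\varepsilon V^2+o(V^2).$$
Also $\mathcal R_0\le T^2+\sum_i\lambda_i^2+o(V^2)$ on $\mathcal U$. Minkowski's inequality proves both claims about $\widehat\Sigma_\varepsilon$. Letting $\varepsilon\downarrow0$ gives the upper bounds in Theorem 2(1) and (2).

The vector integrand in (5) has norm at most $2\|X\|_F+1$ for every $(t,\xi)$. Replacing (5) by an average of $p^3$ draws changes $\widehat\omega$ by $O(nV^2/p^2)=o(V^2)$ in expected total squared $\ell$-norm. The running time is then dominated by the clustering routine.

**Step 5: adaptation.** If $\operatorname{tr}\Sigma<\varepsilon V$, the candidate $S$ has risk $O(\varepsilon^2V^2)$. Otherwise, take $K_*=2^{\lceil\log_2K\rceil}$, and let $a_*$ be the smallest power of $1+\varepsilon$ that is at least $a+\varepsilon V/p$. Then $a_*p\le ap+3\varepsilon V$, so the corresponding estimator has the required risk.

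This estimator is a candidate with probability tending to one. On the complementary event, the candidate $S$ contributes $o(V^2)$. Lemma A.2 completes the proof of Theorem 3.

**Step 6: spectral norm.** We have $S-\widetilde\Sigma=(\Theta^\top W+W^\top\Theta+W^\top W)/n-\widetilde\Gamma$. Since $\Theta^\top W=\Pi\Theta^\top W(I-\Pi)$,
$$\|\Theta^\top W+W^\top\Theta\|_S\le\|\Theta\|_S\|W\|_S.$$
The two factors are independent, with second moments at most $n\lambda_1+o(nV)$ and $p+o(p)$. The remaining terms have second moment $o(V^2/n)$. This gives the upper bound in Theorem 2(3). ∎

### B.4 Proof of the lower bounds in Theorem 2

Fix $\delta\in(0,1/2)$, and put $K_1=\lceil K^{1-\delta/2}\rceil$.

**Lemma B.2 (A nearly Gaussian code).** *Let $r=O(\log K)$, $0\le t_i\le1/\delta$ and $\frac12\sum_{i\le r}\log(1+t_i)\le(1-\delta)\log K$. There is a list of $K_1$ points in $\mathbb R^r$, each of squared norm $O(\log K)$, with the following property. If $\vartheta$ is uniform on the list and $y=\vartheta+N(0,I_r)$, then*
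$$\|\mathrm E\vartheta\vartheta^\top-\operatorname{diag}(t)\|_S\to0,\qquad\sum_i\lambda_i\mathrm E\Big\{\mathrm E(\vartheta_i\mid y)-\frac{t_iy_i}{1+t_i}\Big\}^2=o(V).$$
*Consequently $\mathrm E\|\vartheta-\mathrm E(\vartheta\mid y)\|_\lambda^2=\sum_i\lambda_it_i/(1+t_i)+o(V)$.*

*Proof.* Draw $c_1,\dots,c_{K_1}$ independently from $N(0,\operatorname{diag}t)$. The claims on norms and second moments hold with probability tending to one. For the other claim we use the truncation argument for importance sampling (Chatterjee and Diaconis, 2018).

By symmetry, suppose that $y$ is generated from $c_1$. Let $L(c,y)$ be the density of $(c_1,y)$ relative to the product of its marginals. The variable $\log L(c_1,y)$ has mean at most $(1-\delta)\log K$ and variance $\sum_it_i/(1+t_i)\le2\log K$. Hence $\Pr\{L(c_1,y)>L_0\}\to0$ for $L_0=K^{1-3\delta/4}=o(K_1)$.

Let $h$ be the constant one or a coordinate function. We claim that
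$$K_1^{-1}\sum_lL(c_l,y)h(c_l)-\mathrm E\{h(c_1)\mid y\}=o_P(1),$$
uniformly in the choice of $h$. The term $l=1$ is $o_P(1)$. In the other terms, discard the values $L>L_0$. The truncated average has mean conditional variance at most $L_0\mathrm Eh(c_1)^2/K_1\to0$. The discarded part has $L^1$ norm at most $\mathrm E[|h(c_1)|\mathbb I\{L(c_1,y)>L_0\}]\to0$. This proves the claim.

Taking ratios shows that $\mathrm E(\vartheta_i\mid y)-t_iy_i/(1+t_i)=o_P(1)$, uniformly in $i$. Its fourth moment, averaged over the list, is bounded by Jensen's inequality. So it tends to zero in $L^2$, and Markov's inequality supplies a suitable list. The last assertion follows from the Pythagorean identity for conditional expectations. ∎

*The code.* Let $R_i$ maximize (3) at rate $\log K$. Let $r\le\log(K)/\delta$ be the number of $\lambda_i\ge\delta V/\log K$. For $i\le r$, put $t_i=\min\{e^{2(1-\delta)R_i}-1,\,1/\delta\}$. Then $t_i/(1+t_i)\ge(1-\delta)(1-e^{-2R_i})$, and the indices $i>r$ contribute at most $2\delta V$ to (3). Hence
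$$\sum_{i\le r}\frac{\lambda_it_i}{1+t_i}\ge\Psi_\lambda(\log K)-3\delta V. \tag{11}$$
If $r=0$, take all code points below to be zero.

*The prior.* Take $d=\max(r,1)$ for part (1) and $d=K-K_1$ for part (2). Put $\Lambda=(1-\delta)\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\alpha_j=1$.

Reserve $d$ *anchor* communities, each of size $\lceil\log p\rceil$. In the $i$th, let $g_j$ be $(\Lambda_{ii}/\lceil\log p\rceil)^{1/2}$ times the $i$th coordinate vector. The set $\mathcal B$ of remaining variables has size $p-o(p)$.

Choose $n_+=\{1+o(1)\}n$ such that $\Pr(\|F\|_S^2\le n_+)\to1$. For $j\in\mathcal B$, put $g_j=\vartheta_j/\sqrt{n_+}$, where the $\vartheta_j$ are independent draws from the code, padded with zeros. From now on $\vartheta$ denotes the matrix with these rows.

By Chernoff's bound, each code point is used between $|\mathcal B|/(2K_1)$ and $2|\mathcal B|/K_1$ times with probability $1-o(n^{-2})$. On this event $\|\vartheta\|_S^2\le4p/\delta$. Since $p/n=o(\lambda_r)$,
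$$\Lambda\preceq G^\top G=\Lambda+\vartheta^\top\vartheta/n_+\preceq\{1+o(1)\}\Lambda.$$
The prior therefore gives $\mathcal U$ probability $1-o(n^{-2})$.

Given $F$, the rows $\vartheta_j-\bar\vartheta_j$ are independent, have squared norms $O(\log K)$, and have second-moment matrices at most $(2/\delta)I$. Their Gram matrix differs from its conditional mean by $O(\sqrt p\log K)$ in root mean square Frobenius norm. So $\|\vartheta-\bar\vartheta\|_S^2/p$ is bounded in $L^2$. The other conditions of Lemma A.3 are immediate.

*The channel.* Put $\Phi=F/\sqrt{n_+}$. When $\|\Phi\|_S\le1$, the columns in $\mathcal B$ can be generated as
$$x_j=\Phi y_j+(I-\Phi\Phi^\top)^{1/2}\xi_j',\qquad y_j=\vartheta_j+N(0,I_d), \tag{12}$$
with independent standard Gaussian $\xi_j'$. Thus $x_j$ is no more informative about $\vartheta_j$ than $y_j$. Lemma B.2, (11) and (UI) give
$$\mathrm EI_2\ge2p\Psi_\lambda(\log K)-C\delta V^2-o(V^2).$$

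*Part (2).* Here $\sum_{i>d}\lambda_i\le K_1T/K=o(V)$. Therefore $\mathrm EI_1\ge(1-\delta)^2(T^2+\sum_i\lambda_i^2)-o(V^2)$. Add the two bounds and let $\delta\downarrow0$.

*Part (1).* Write $X=FG^\top+Z$, so that $\Theta=FG^\top+Z\Pi$. On the event that the parameter lies in $\mathcal U$, expanding the product gives
$$n\mathrm E\|\Theta^\top\Theta/n-G\widehat\Xi G^\top\|_F^2\le C\{KV+K(n+K)\}=o(V^2).$$
So the oracle may be replaced by the second target of Lemma A.3. Again let $\delta\downarrow0$.

*Part (3).* We may assume $\lambda_1\ge\delta V$. Use the same prior with $d=r=1$ and $t_1=1/\delta$, and replace the oracle as in part (1). Let $u$ be the normalized indicator of the anchor community. The coordinates of $G\widehat\Xi G^\top u$ in $\mathcal B$ are
$$\widehat\Xi\{(1-\delta)\lambda_1/n_+\}^{1/2}\vartheta_j.$$
The spectral error is at least the Euclidean error in this vector. By (12) and Lemma B.2, the scaled risk is at least $p\lambda_1(1-\delta)/(1+\delta)-o(V^2)$. Let $\delta\downarrow0$. ∎

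*Remark.* The small anchor communities are unnecessary if $\lambda$ has $d=K^{o(1)}$ positive entries and $d=o(n)$. Take $G=G_0+\vartheta/\sqrt{n_+}$, where $G_0$ has $d$ distinct rows in nearly equal numbers and $G_0^\top G_0=\Lambda$. Then $G^\top G=\Lambda^{1/2}\{I+o(1)\}\Lambda^{1/2}$, and the Frobenius arguments are unchanged. There are $dK_1\le K$ communities, of asymptotically equal sizes.

### B.5 Proof of Theorem 4

Let $r$ be the number of $i\le2(1-\delta)\log_2K$ with $\lambda_i\ge\delta V/\log K$. Then $\sum_{i>r}\lambda_i\le C\delta V$, and we may assume $r\ge1$. Use the prior of Section B.4 with $d=r$, $t_i=1$, $\Xi=I$, and anchor communities of size two. Let the columns of $O$ be their normalized indicators.

Suppose $\hat z$ places an anchor $j$ with a variable $j'$ outside its pair, and let $j''$ be the partner of $j$. The $(j,j'')$ and $(j',j'')$ entries of $\widetilde\Sigma(\hat z)$ coincide, while those of $\Sigma$ differ by at least $c\lambda_r$. So
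$$n\|\widetilde\Sigma(\hat z)-\Sigma\|_F^2/V^2\ge c'\delta^2n/\log^2K\to\infty. \tag{13}$$

Otherwise $O^\top\widetilde\Sigma(\hat z)O=O^\top SO$. Moreover, the rows of $\widetilde\Sigma(\hat z)O$ in $\mathcal B$ equal $\widehat\Pi(SO)_{\mathcal B}$, where $\widehat\Pi$ is the partition that $\hat z$ induces on $\mathcal B$.

We have $XO=F\Lambda^{1/2}+ZO$, with $ZO$ independent of the columns in $\mathcal B$. This noise contributes $O(rp)$ to $n\mathrm E\|(SO)_{\mathcal B}\|_F^2$. Let $y$ be the matrix with rows $y_j$ from (12). Since $\|\Phi^\top\Phi-I\|_S=o_P(1)$, we obtain, in Frobenius norm,
$$\sqrt n\,(SO)_{\mathcal B}=y\Lambda^{1/2}+o_P(V),\qquad\sqrt n\,(\Sigma O)_{\mathcal B}=\vartheta\Lambda^{1/2}+o_P(V).$$
It follows that
$$n\|\widetilde\Sigma(\hat z)-\Sigma\|_F^2\ge n\|O^\top(S-\Sigma)O\|_F^2+2\|(\widehat\Pi y-\vartheta)\Lambda^{1/2}\|_F^2-o_P(V^2). \tag{14}$$
Both terms on the right are $O(V^2)$ in $L^2$. By (13), inequality (14) also holds in the first case, so (UI) applies.

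The first term has mean at least $(\operatorname{tr}\Lambda)^2+\operatorname{tr}(\Lambda^2)$. For the second, $\widehat\Pi$ is an orthogonal projection, so
$$\|(\widehat\Pi y-\vartheta)\Lambda^{1/2}\|_F^2=\|\vartheta\Lambda^{1/2}\|_F^2+\big\langle\widehat\Pi y\Lambda^{1/2},(y-2\vartheta)\Lambda^{1/2}\big\rangle.$$
On the event $\|\Phi\|_S\le1$, (12) makes $\widehat\Pi$ conditionally independent of $\vartheta$ given $(y,F)$. We may therefore replace $\vartheta$ by $\mathrm E(\vartheta\mid y)$ in the mean of the inner product. By Lemma B.2 with $t_i=1$ and Cauchy–Schwarz, this mean is $o(V^2)$.

Finally, $\mathrm E\|\vartheta\Lambda^{1/2}\|_F^2=p\operatorname{tr}\Lambda+o(V^2)$. The worst-case risk is thus at least
$$(\operatorname{tr}\Lambda)^2+\operatorname{tr}(\Lambda^2)+2p\operatorname{tr}\Lambda-o(V^2).$$
Letting $\delta\downarrow0$ completes the proof. ∎
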